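# Description Length and Variable Creation in Random Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the functions that a randomly initialized Transformer is likely to compute. The network has fixed depth and width, trainable positional embeddings and Gaussian parameters, and its context length $T$ grows. Our main result is a coding theorem. Fix a description language that uniform constant-depth threshold circuits can interpret. A function that reads $s$ positions and has an $\ell$-bit description then has prior probability at least $(T^{-s}2^{-\ell})^{1+o(1)}$, for $s+\ell$ up to a power of $T$. The exponent is optimal, and the required depth and width depend only on the language. Conversely, under i.i.d. inputs, a function of prior probability $e^{-K}$ is close to a constant-depth threshold circuit of size $\mathrm{poly}(K,\log T)$. If $K=T^{o(1)}$, the circuit reads at most about $K/\log T$ positions. These results identify what the Transformer posterior learns from polylogarithmically many examples. They also show that on every fixed sparse target, its learning curve asymptotically matches that of the best possible learner.

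## 1 Introduction

Edelman et al. (2022) asked which functions self-attention favors, and proposed *sparse variable creation* as an answer. They proved that bounded-norm Transformers have capacity logarithmic in $T$ and can represent sparse Boolean functions. This leaves open how strongly a given function is favored, and what else is favored. Their capacity bound also excludes trainable positional embeddings, which their experiments use.

A direct way to measure the preference for a function is to ask: *how likely is a randomly initialized network to compute it?* This probability governs Bayesian learning with the initialization as prior. It has often been suggested that for neural networks it behaves like $2^{-\text{description length}}$. The upper bound holds for every computable prior. Learning needs the lower bound, which says that simple functions are actually likely, and this can fail badly. With a fully connected Gaussian input layer, even the function $x\mapsto x_1$ can have probability at most $2^{-T}$.

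We prove the lower bound for Transformers, with leading constant one. The mechanism is that **the positional embeddings act as a random program**. At a lower-order cost in log-probability, the constantly many shared weights become an interpreter. They use the $T$ random embeddings to choose input positions, to supply program bits, and to address working memory. One fixed network therefore charges $\log T$ per variable and $\log 2$ per bit, for truth tables, conjunctions, parities and circuits of growing size.

We also prove a converse: every likely function is close to a small threshold circuit, and the price of $\log T$ per variable cannot be avoided. Finally, we compute the learning curve of the posterior on sparse targets. For the conjunction benchmark of Edelman et al., it drops from chance to zero at $3\log_2T$ examples, and no algorithm does better.

### 1.1 Related work

**Simplicity bias of random networks.** Universal priors and the coding theorem are due to Solomonoff (1964) and Levin (1974). Dingle et al. (2018) and Valle-Pérez et al. (2019) proposed analogous laws for parameter-to-function maps, supported by upper bounds and experiments. Buzaglo et al. (2024) lower-bound prior probabilities in quantized networks by planting a narrow teacher, paying for each planted parameter. Shaw et al. (2025) design description-length objectives for Transformers that become optimal as the model's resources grow. Our prior is the ordinary Gaussian initialization, and our network has a constant number of shared weights.

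**Inductive biases of attention.** Trauger and Tewari (2024) and Yang et al. (2026) sharpen capacity bounds for Transformers. Bhattamishra et al. (2023) find experimentally that random Transformers favor low sensitivity. Köver et al. (2026) study the parameter sets that encode Boolean functions. Hron et al. (2020) analyze infinite-width priors, and Rubin et al. (2025) give heuristic sample complexity predictions for Bayesian attention. We know of no earlier result that determines the prior exponent even for a fixed sparse function.

**Borrowed techniques.** Evaluating a formula with one position per assignment of its variables comes from work on padding tokens (Pfau et al., 2024; Merrill and Sabharwal, 2025). Here those positions must be found among random embeddings, because specifying them would cost too much. Merrill and Sabharwal (2023) simulate Transformers by threshold circuits of size $\mathrm{poly}(T)$. Our converse first compresses the context and then makes a simulation of that kind. The passage from prior mass to generalization is standard (McAllester, 1999). Our calculation of the optimal learning curve uses the overlap decomposition familiar from support recovery (Scarlett and Cevher, 2017).

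## 2 Background and notation

Logarithms are natural unless marked otherwise, and limits are as $T\to\infty$. Inputs are $x\in\{\pm1\}^T$. A *placement* $\tau$ is a list of $s$ distinct positions, and $x_\tau$ lists the bits at those positions. Let $\mu$ be the distribution of i.i.d. bits with a fixed bias $\Pr[x_t=1]=\beta\in(0,1)$.

**Transformers.** The initial states are $z_t=e_{x_t}+p_t\in\mathbb R^d$ for $t\in[T]$, and $z_0=e_{\mathrm{CLS}}$. Each of $L$ layers applies, at every position,

$$z_t\leftarrow z_t+\sum_{\text{heads}}W_C^\top\sum_{u=0}^T \operatorname{softmax}_u\!\big(z_t^\top W_QW_K^\top z_u\big)\,W_V^\top z_u,$$

$$z_t\leftarrow z_t+W_2\operatorname{ReLU}(W_1z_t+b).$$

Each layer and head has its own weights. The output is $f_\theta(x)=w^\top z_0$. The parameter $\theta$ consists of the positional embeddings $P=(p_t)_{t\in[T]}$ and the remaining *shared weights*.

**The prior.** Under the prior $\gamma$, all parameters are independent centered Gaussians. Each array has its own fixed positive variance, with $P$ counted as one array. An *architecture* specifies these variances and all dimensions, none of which depends on $T$. It has *size at least $A$* if its depth, embedding dimension, head dimension and feedforward width are at least $A$. One head per layer suffices. Constants in $O(\cdot)$ may depend on the architecture and on $\beta$.

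For $g:\{\pm1\}^T\to\{\pm1\}$, define the *prior cost*

$$K_\varepsilon(g)=-\log\gamma\big\{\theta:\ \Pr_{x\sim\mu}[g(x)f_\theta(x)<1]\le\varepsilon\big\}.$$

Thus $K(g):=K_0(g)$ is the cost of computing $g$ with margin one on every input.

**Description languages.** A threshold circuit consists of majority gates, negations and constants. Its size is its number of wires.

**Definition 2.1 (Interpreter).** An interpreter maps a program $a\in\{\pm1\}^*$ and an input $u\in\{\pm1\}^*$ to a rational number $U(a,u)\in[-1,1]$. Its numerator and denominator must be computable by DLOGTIME-uniform threshold circuits of constant depth and polynomial size.

We use three standard examples.

- The *table interpreter* splits $a$ into $2^{|u|}$ equal blocks and selects the block indexed by $u$. It reads that block as a point of an evenly spaced grid from $-1$ to $1$.
- Conjunction, majority and parity are interpreters that ignore the program.
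- For fixed $D$, the *circuit interpreter* reads $a$ as the list of wires of a depth-$D$ threshold circuit, which it evaluates in $D$ rounds of counting. A circuit of size $S$ needs $O(S\log 2S)$ bits.

## 3 A coding theorem for random Transformers

The main theorem compares $\gamma$ with an ideal prior that draws a uniform program and a uniform placement.

**Theorem 3.1 (Coding theorem).** For every interpreter $U$ there are $A,c>0$ such that, for every architecture of size at least $A$, some constant $C$ has the following property for all large $T$. Let $s,\ell,N$ be nonnegative integers with
$$s+\ell+\log T\le N\le T^c,$$
and let $1\le\lambda\le N$. There are pairwise disjoint parameter sets $G_{a,\tau}$, indexed by programs $a\in\{\pm1\}^\ell$ and placements $\tau$ of length $s$, such that

$$\gamma(G_{a,\tau})\ \ge\ 2^{-\ell}\,T^{-s}\,e^{-C\sqrt N\log N}$$

and

$$\big|f_\theta(x)/\lambda-U(a,x_\tau)\big|\le 4/N\qquad\text{for all }\theta\in G_{a,\tau}\text{ and all }x.$$

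For $s\ge1$ and the smallest admissible $N$, the overhead $\sqrt N\log N$ is $o(s\log T+\ell)$. A single architecture serves any finite list of interpreters.

**Corollary 3.2 (Prices of functions).** Fix $D$. There is $c>0$ such that the following hold in every sufficiently large fixed architecture, for $s\ge1$.

1. If $g$ has exactly $s$ relevant variables and $2^s\le T^c$, then
$$\log\tbinom Ts\le K(g)\le(1+o(1))(s\log T+2^s\log2).$$
The upper bound is asymptotically exact for all but an $o(1)$ fraction of these functions. For fixed $s$, every such function has
$$K(g)=s\log T+O(\sqrt{\log T}\,\log\log T).$$
2. A conjunction, majority or parity of $s\le T^c$ variables has $K(g)=(1+o(1))\log\binom Ts$.
3. A depth-$D$ threshold circuit of size $S\le T^c$ on $s$ variables has $K(g)\le(1+o(1))s\log T+O(S\log 2S)$.

**Proof overview.** We pay to fix only two things: the shared weights, and about $\sqrt N$ embeddings that store a table of digits. A threshold on one Gaussian coordinate selects $\mathrm{poly}(N)$ positions as *workers*. Each worker uses the table to round some of its other coordinates to a random address. With high probability every address has nearly the same number of workers, so attention can evaluate counting quantifiers by averaging.

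Random priorities then choose one worker for each program bit and each input variable. By symmetry, the resulting program and placement are exactly uniform, which gives the leading constant one. Large multipliers are spread over several layers to keep their Gaussian cost small. Appendix A contains the proofs.

**Comparison with fully connected networks.** Suppose instead that $x$ enters a network only through an i.i.d. centered Gaussian matrix, independent of the other weights. Let $T$ be a power of two, and let $h_1,\dots,h_T$ be the rows of a Hadamard matrix whose first column is all ones. Computing $x_1$ requires $f(h_i)>0>f(-h_i)$ for every $i$. Reflections along the $h_i$ preserve the prior and turn this event into $2^T$ disjoint events. Hence $K(x_1)\ge T\log2$, at any width and depth. This is the rotation argument of Warmuth et al. (2021).

## 4 Likely functions are small circuits on few variables

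We next show that small circuits account for all likely functions.

**Theorem 4.1 (Converse).** For every architecture there is $C$ such that the following holds for all large $T$. Suppose $K_\varepsilon(g)\le K$, and put $N=K+\log T$. Then some threshold circuit of depth at most $C$ and size at most $N^C$ disagrees with $g$ with probability at most $3\varepsilon+3/N$ under $\mu$. If $N^{2C}<T$, the circuit can be chosen to read at most

$$\frac{K+1}{\log T-2C\log N}$$

input positions.

For $K=T^{o(1)}$ the denominator is $(1-o(1))\log T$, matching Theorem 3.1. The two theorems determine circuit size up to a polynomial.

**Proof overview.** An event of probability $e^{-K}$ contains networks whose parameters are bounded by $N$. Such a network distinguishes only $\mathrm{poly}(N)$ types of positional embedding. The positions of a common type average out, and there are only $\mathrm{poly}(N)$ positions of rare types. Under the prior, the rare positions form a random set, so each prescribed member costs nearly $\log T$. See Appendix B.

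## 5 Sample complexity of the posterior

Let the network predict the label $y\in\{\pm1\}$ with probability $\pi_\theta(y\mid x)=1/(1+e^{-yf_\theta(x)})$. Given $m$ i.i.d. examples, the posterior is

$$\Pi_m(d\theta)=\frac1{Z_m}\prod_{i=1}^m\pi_\theta(y^{(i)}\mid x^{(i)})\,\gamma(d\theta).$$

This is the Gibbs distribution for cross-entropy with weight decay. Write $\operatorname{err}(\theta)=\mathbb E[1-\pi_\theta(y\mid x)]$. Proofs for this section are in Appendix C.

**Corollary 5.1 (Occam's razor).** Assume the setting of Theorem 3.1, and take any distribution of $(x,y)$. With probability at least $1-\delta$ over the sample and $\theta\sim\Pi_m$,

$$\operatorname{err}(\theta)\le\frac{s\log T+\ell\log2+C\sqrt N\log N+\log(1/\delta)}m+e^{-\lambda/2}+3\lambda\hat\varepsilon.$$

This holds simultaneously for all admissible $s,\ell,N,\lambda$ and all $\pm1$-valued functions $U(a,x_\tau)$, where $\hat\varepsilon$ is that function's training error.

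Together with the converse, this characterizes sample-efficient learning.

**Theorem 5.2 (What the posterior learns).** For Boolean functions $g_T$ with inputs drawn from $\mu$, the following are equivalent.

1. In some fixed architecture, $K_{\varepsilon_T}(g_T)\le\operatorname{polylog}T$ for some $\varepsilon_T\to0$.
2. Threshold circuits of constant depth and size $\operatorname{polylog}T$ compute $g_T$ with error $o(1)$.
3. In some fixed architecture, a posterior draw given $\operatorname{polylog}T$ examples has $\operatorname{err}(\theta)\to0$ in probability.

**Exact learning curves.** Fix $s$ and a conditional law $\nu(y\mid u)$ on $u\in\{\pm1\}^s$, possibly noisy. Draw a placement $\tau$ uniformly, and generate examples by $x\sim\mu$ and $y\sim\nu(\cdot\mid x_\tau)$.

Let $\rho_m$ be the expected test cross-entropy of the posterior mean $\int\pi_\theta\,d\Pi_m$. Let $\rho_m^*\le\rho_m$ be the least expected test cross-entropy of any learner, including one that is told $s$, $\nu$ and $\mu$. For $S\subseteq[s]$, write $H_S=H(y\mid u_S)$, where $u=x_\tau$. Set

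$$\Phi(\alpha)=\min_{S\subseteq[s]}\big(|S|+\alpha H_S\big).$$

**Theorem 5.3 (Optimal learning curve).** Take any architecture large enough for the table interpreter. For every fixed $s$, $\nu$ and $B>0$,

$$\sum_{m\le B\log T}(\rho_m-\rho_m^*)=O(\sqrt{\log T}\,\log\log T).$$

Moreover, $\rho^*_{\lfloor\alpha\log T\rfloor}\to\Phi'(\alpha)$ at every $\alpha>0$ where $\Phi$ is differentiable.

Hence $\rho_m=\rho_m^*+o(1)$ for all but a vanishing fraction of these sample sizes. The limiting curve is a staircase whose height is $H_S$ for a minimizing set $S$. The architecture and prior are the same for all $s$ and $\nu$.

**Conjunctions and parities.** Edelman et al. use a conjunction of three bits with $\beta=2^{-1/3}$. For $|S|=0,1,2,3$, the values of $H_S/\log 2$ are $1$, about $0.755$, about $0.463$, and $0$. Thus $\Phi(\alpha)=\min(\alpha\log2,3)$, and the curve drops from $\log2$ to $0$ at $m=3\log_2T$. For a parity of $s$ uniform bits, it drops at $s\log_2T$.

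## 6 Conclusion and future work

The Gaussian initialization of a fixed Transformer is a description-length prior for constant-depth threshold computation. Sparse variable creation is the part of this law that prices input positions, at $\log T$ each.

The results are asymptotic, and the architectural constants are not optimized. They concern the prior and posterior of networks without layer normalization, and make no claim about the speed of gradient training. It remains open how the law changes under normalization or growing width, and how far the polynomial in Theorem 4.1 can be reduced.

## A Proof of the coding theorem

### A.1 Useful lemmas

**Lemma A.1 (Stability).** For every architecture there is $C_0$, independent of the number of positions, with the following property. Let $B\ge2$ and $\delta\le1$. Run two networks on the same input, with parameters bounded by $B$ and differing entrywise by at most $\delta$. Fixed offsets, the same in both runs, may be added to the attention scores. The second run may make a further error of at most $\delta$ in each score and in each coordinate of each update. Then all states are bounded by $B^{C_0}$, and the outputs differ by at most $B^{C_0}\delta$.

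*Proof.* Attention takes convex combinations, so by induction all states are bounded by $B^{O(1)}$. If the states entering a layer differ by at most $\Delta$, its scores and values differ by at most $B^{O(1)}(\Delta+\delta)$. We have
$$\|\operatorname{softmax}(v)-\operatorname{softmax}(v')\|_1\le2\|v-v'\|_\infty$$
(Edelman et al., 2022, Appendix A), and ReLU is 1-Lipschitz. So the states leaving the layer differ by at most $B^{O(1)}(\Delta+\delta)$. Iterate over the $L$ layers. ∎

We use the following theorem of Barrington et al. (1990). A language has DLOGTIME-uniform, constant-depth, polynomial-size threshold circuits if and only if it is definable in first-order logic with order, BIT and the quantifier "for more than half of the positions". BIT may be replaced by the graphs of addition and multiplication (Immerman, 1999, Theorem 1.17).

Write $a$ and $u$ on two tracks of a word of length $n$, padded with blanks, and mark a position $i\in\{0,\dots,n-1\}$. Such circuits decide whether
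$$i<n\,(1+U(a,u))/2. \tag{1}$$
Replacing the mark by a free variable, we obtain a fixed formula $\varphi(v_1)$ that expresses (1). Let its variables be $v_1,\dots,v_r$. Its atoms are letter tests, comparisons, $v_i+v_j=v_k$ and $v_iv_j=v_k$.

### A.2 The random embeddings

Set
$$q=\lceil\sqrt N\rceil,\qquad n=q^2,\qquad M=n^{r+5},\qquad\eta=M^{-3},\qquad c=\frac1{3(r+5)}.$$
Then $N\le n\le4N$, and $M\le\sqrt T$ for large $T$. A tolerance $\delta=N^{-O(1)}$ will be chosen last. We take the entries of $P$ to have variance one, since any other fixed variance only rescales the construction.

Name $2r+8$ coordinates of $p_t$ as follows:
$$\mathsf{tab}_t,\ \mathsf{work}_t,\ \mathsf{rank}_t,\ \mathsf{coin}_t,\ \mathsf{tok}_t\in\mathbb R,\qquad \mathsf{entry}_t\in\mathbb R^3,\qquad\mathsf{seed}_t\in\mathbb R^{2r}.$$

Choose thresholds $A_1,A_2$ whose standard Gaussian upper tails are $q/T$ and $M/T$. Call $t$ a *table position* if $\mathsf{tab}_t>A_1$, and a *worker* if $\mathsf{work}_t>A_2$. A position may be both.

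Let $Q_1<\dots<Q_{q-1}$ split the standard Gaussian into $q$ equally likely intervals. Put $R_j=Q_1+\dots+Q_j$, with $R_0=0$, so that $|R_j|\le q^2$. The *digit* of a real number is the number of $Q_j$ below it. The $2r$ digits of $\mathsf{seed}_t$, read in pairs in base $q$, give a uniform *address* in $\{0,\dots,n-1\}^r$. We regard it as an assignment to $v_1,\dots,v_r$.

**The table event.** Let $E_1$ be the event that:

- all $\mathsf{tab}$ and $\mathsf{entry}$ coordinates have absolute value at most $N$, and no $\mathsf{tab}_t$ is within $\eta$ of $A_1$;
- there are exactly $q$ table positions, and in some enumeration $j=0,\dots,q-1$ their entries are within $\delta$ of $(j,j^2,R_j)/q^2$ in each coordinate.

The number of table positions is binomial with mean and mode $q$. By Chebyshev's inequality it equals $q$ with probability $\Omega(q^{-1/2})$.

At a point $A\ge1$, the Gaussian density is at most $2A$ times the upper tail. Since $1\le A_1\le N$, some $\mathsf{tab}_t$ lies within $\eta$ of $A_1$ with probability $O(\eta qN)$. Some coordinate exceeds $N$ in absolute value with probability $O(Te^{-N^2/2})$. Both are $o(q^{-1/2})$, because $N\ge\log T$.

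Given the $\mathsf{tab}$ coordinates, the conditions on the entries hold with probability at least $\frac12(\Omega(\delta))^{3q}$. Therefore
$$\Pr(E_1)\ge e^{-O(\sqrt N\log N)}. \tag{2}$$

**The worker event.** Let $E_2$ be the event that:

- all other coordinates of $P$ have absolute value at most $N$, and no $\mathsf{work}_t$ is within $\eta$ of $A_2$;
- every address belongs to $(1\pm\frac1{20n})n^5$ workers;
- among workers, every seed coordinate is at least $\eta$ from every $Q_j$, the ranks are pairwise at least $\eta$ apart, $|\mathsf{coin}_t|\ge\eta$, and $|\mathsf{tok}_t|\le N^{1/4}-1$.

The first condition fails with probability $O(\eta MN)+o(1)=o(1)$, as above. Each address count is binomial with mean $n^5$, so the second fails with probability at most $2n^re^{-\Omega(n^3)}$. Given any set of at most $2M$ workers, the third fails with probability $O(M^2\eta+Me^{-\Omega(\sqrt N)})$. Hence $\Pr(E_2)=1-o(1)$. The events $E_1$ and $E_2$ involve different coordinates and are independent.

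**The program and placement.** On $E=E_1\cap E_2$, let $t_i$ be the highest-ranked worker whose address has $v_1=i$. These positions are distinct. Define
$$\tau(P)=(t_0,\dots,t_{s-1}),\qquad a(P)=(\operatorname{sign}\mathsf{coin}_{t_i})_{0\le i<\ell}.$$

Permuting the rows of $P$ preserves both $E$ and the prior. It moves $\tau(P)$ accordingly and leaves $a(P)$ unchanged. Negating $\mathsf{coin}_{t_i}$ also preserves $E$ and the prior, because the $t_i$ do not depend on the coins. It flips one bit of $a(P)$ and leaves $\tau(P)$ unchanged. These maps act transitively on pairs $(a,\tau)$. So, conditional on $E$,
$$(a(P),\tau(P))\text{ is exactly uniform}. \tag{3}$$

### A.3 The shared weights

We construct one choice of shared weights that works for every $P\in E$. For now, replace the table entries by their exact target values.

Set $e_{\mathrm{CLS}}=0$. Let $e_{\pm1}$ equal $\pm N^{1/4}$ in the $\mathsf{tok}$ coordinate and zero elsewhere. The first feedforward layer clears a constant number of unnamed coordinates, using $z-\operatorname{ReLU}(z)+\operatorname{ReLU}(-z)=0$, and writes $1$ into one of them. These coordinates are *registers*. Every later step writes into fresh registers.

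**Local operations.** Feedforward layers compute affine maps and ReLUs. Hence they compute absolute values, Boolean connectives, and comparisons with a known gap of $N^{-O(1)}$. A coefficient of size $N^{O(1)}$ is applied as a product of constantly many factors, each at most $N^{1/4}$ in absolute value, in successive layers.

In particular, every position computes exact $0/1$ flags for being a table position and for being a worker. Both flags vanish at position $0$. Table positions recover $(j,j^2,R_j)$. Workers recover their token $x_t$ and the sign of their coin.

**Lookups.** A lookup lets a position average a register over those positions with a given flag that maximize a bilinear score. We require that every other flagged position score at least $N^{-O(1)}$ below the maximum.

To implement it, scale the query until this gap is at least $3N$. All states are bounded by $N^{O(1)}$, including those at unflagged positions. Adding a sufficiently large multiple $N^{O(1)}$ of the key's flag therefore puts all unflagged positions at least $3N$ below the maximum too. Queries and keys are prepared by local operations, so the attention matrices only copy registers.

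Suppose the operands at the querying and flagged positions have error at most $\Delta$. By the softmax inequality in Lemma A.1, the result has error at most $N^{O(1)}(\Delta+Te^{-3N})$. After constantly many steps, all relevant errors are thus at most $N^{O(1)}e^{-N}$. We can therefore describe the computation with exact lookups.

**Step 1: addresses.** For each seed coordinate $\xi$, a worker looks up the table with score $j\xi-R_j$. Consecutive scores differ by $\xi-Q_j$. So the unique maximizer is the digit of $\xi$, with gap at least $\eta$. The worker retrieves that digit and its square.

**Step 2: arithmetic atoms.** The square of any computed digit $i$ is retrieved with the score $2ij-j^2$, which has gap one. Products of digits follow from
$$ii'=\tfrac12\big(i^2+i'^2-|i-i'|^2\big).$$
Sums and products of address values are affine combinations of digits and their products. Each worker can therefore evaluate every arithmetic atom at its own address, by an integer comparison.

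**Step 3: letter atoms.** A worker can match a list of its own digits $i_k$ against a list of another worker's digits $j_k$. The score $\sum_k(2i_kj_k-j_k^2)$ is maximized exactly on matches, with gap one.

If the worker's address has $v_j=i$, it matches $i$ against the value of $v_1$ at each worker $u$, and adds $\mathsf{rank}_u/(4N)$ to the score. The added term lies in $[-\frac14,\frac14]$. So the unique maximizer is $t_i$, with gap at least $\eta/(4N)$. The worker retrieves the token and the coin sign of $t_i$, and compares $i$ with $s$ and $\ell$. This evaluates every letter test for the word encoding $a(P)$ and $x_{\tau(P)}$.

**Step 4: quantifiers.** Suppose every worker holds the truth value of a subformula $\psi$ at its address. To quantify over $v_j$, average this value over the workers that match on all other variables. By $E_2$, each of the $n$ values of $v_j$ has weight $(1\pm\frac3{20n})/n$ in the average. So $n$ times the average is within $1/4$ of the number of values satisfying $\psi$.

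A comparison with constant gap now evaluates an existential, universal or majority quantifier. Connectives are local. By induction on subformulas, each worker evaluates $\varphi(v_1)$.

**Step 5: output.** Position $0$ averages $\varphi$ over all workers, obtaining a value $V$, and outputs $\lambda(2V-1)$. As in Step 4, $nV$ is within $1/4$ of the number of solutions of (1). Hence
$$|2V-1-U(a(P),x_{\tau(P)})|\le\frac5{2n}. \tag{4}$$

The numbers of layers, registers and hidden units depend only on $\varphi$. This determines $A$. In a larger architecture, set all unused weights to zero.

### A.4 Completing the proofs

*Proof of Theorem 3.1.* Let $G_{a,\tau}$ be the event that $P\in E$, that $(a(P),\tau(P))=(a,\tau)$, and that every shared weight is within $\delta$ of its value in Section A.3. These events are disjoint.

Apply Lemma A.1 with $B=2N$ and $\delta=(2N)^{-C_0-1}$. Perturbing the shared weights and table entries changes the output by at most $1/N$. Together with (4), the lookup errors and $\lambda\ge1$, this gives the accuracy $4/N$.

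There are constantly many shared weights, each with a target value of size $O(N^{1/4})$. They meet their conditions with probability at least $\delta^{O(1)}e^{-O(\sqrt N)}$, independently of $P$. Now use (2), the bound $\Pr(E_2)\ge\frac12$, and (3). There are at most $2^\ell T^s$ pairs $(a,\tau)$, so the probability bound follows. ∎

*Proof of Corollary 3.2.* For the upper bounds, apply Theorem 3.1 with $\lambda=2$, $N=\lceil s+\ell+\log T\rceil$ and the interpreters of Section 2, decreasing $c$ as needed. In part 2, add the probabilities of the $s!$ placements that give the same function.

The events defining $K(g)$ are disjoint for distinct $g$, and permuting positions preserves their probabilities. A function with exactly $s$ relevant variables has at least $\binom Ts$ distinct permuted copies, so $K(g)\ge\log\binom Ts$.

Disjointness also shows that at most $e^K$ functions have cost at most $K$. There are at least $\binom Ts2^{2^s-1}$ functions with exactly $s$ relevant variables, since a truth table with an odd number of ones depends on every variable. This proves the claim about almost all functions. ∎

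## B Proof of the converse

**Lemma B.1 (Compression).** For every architecture there is $C$ with the following property for large $T$ and $N\ge\log T$. Each $\theta$ with $\|\theta\|_\infty\le N$ has a set $J(\theta)$ of at most $N^C$ positions, and a threshold circuit $\Gamma_\theta$ on those positions of depth at most $C$ and size at most $N^C$, such that
$$\Pr_\mu\big[\,|f_\theta(x)|\ge1\text{ and }\Gamma_\theta(x)\ne\operatorname{sign}f_\theta(x)\,\big]\le1/N.$$
Permuting the rows of $P$ permutes $J(\theta)$ in the same way.

*Proof.* Put $\delta=N^{-C_0}/10$, and round the entries of $P$ toward zero to multiples of $\delta$. By Lemma A.1, the output changes by at most $1/10$. Positions with the same rounded embedding form a *cell*. There are at most $(3N/\delta)^d=N^{O(1)}$ cells. Call a cell *heavy* if it has at least $N^{2C_0+2}$ positions. Let $J(\theta)$ be the union of the other cells.

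Positions with the same cell and token have identical states in every layer. A group of $k$ such positions can be replaced by one position, with $\log k$ added to every score in which it is the key.

In a heavy cell of size $h$, the two token counts have means $\beta h$ and $(1-\beta)h$. By Hoeffding's inequality, their logarithms are within $\delta$ of the logarithms of these means, except with probability $e^{-\Omega(N^2)}$. With probability at least $1-1/N$, this holds in every heavy cell. On that event, replacing the counts by their means changes the output by at most another $1/10$. We are left with a network on $N^{O(1)}$ positions, with score offsets of size $O(N)$, that reads only $J(\theta)$.

We evaluate this network with $O(\log N)$-bit numbers. Any function of constantly many such numbers has a DNF of size $N^{O(1)}$. This handles scores, values, feedforward maps and the readout.

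For attention, find the largest score by pairwise comparisons, subtract it from all scores, and round the exponentials. The exact denominator is then at least one. The numerator and denominator are sums of $N^{O(1)}$ numbers of $O(\log N)$ bits. Threshold gates compute these sums in constant depth, by counting the positive and negative parts in unary. The quotient is another DNF.

With a sufficiently large constant in the precision, each update and the readout have error at most $\delta$. By Lemma A.1, the total output error is below $1$ on the event above. Let $\Gamma_\theta$ return the sign. ∎

*Proof of Theorem 4.1.* Since $N=K+\log T$, for large $T$ we have
$$\gamma(\|\theta\|_\infty>N)\le O(T)e^{-\Omega(N^2)}\le\tfrac12e^{-K}.$$
Let $W$ be the event defining $K_\varepsilon(g)$, intersected with $\{\|\theta\|_\infty\le N\}$. Then $\gamma(W)\ge e^{-K-1}$. For each $\theta\in W$, the circuit $\Gamma_\theta$ disagrees with $g$ with probability at most $\varepsilon':=\varepsilon+1/N$. This proves the first claim.

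For the second, fix $\theta_0\in W$ and put $J_0=J(\theta_0)$. Set $J(\theta)=\emptyset$ when $\|\theta\|_\infty>N$. Under $\gamma$, the set $J(\theta)$ is uniform given its size. A union bound over the $j$-subsets of $J_0$ gives
$$\gamma\big(|J(\theta)\cap J_0|\ge j\big)\le(N^{2C}/T)^j.$$
Choose $\theta\in W$ minimizing $j=|J(\theta)\cap J_0|$. Then $e^{-K-1}\le(N^{2C}/T)^j$, so $j$ satisfies the stated bound.

The circuits $\Gamma_\theta$ and $\Gamma_{\theta_0}$ disagree with probability at most $2\varepsilon'$. Since the input bits are independent, some fixing of the bits outside $J_0$ keeps this probability at most $2\varepsilon'$. That fixing does not affect $\Gamma_{\theta_0}$. It turns $\Gamma_\theta$ into a circuit on $J(\theta)\cap J_0$ that is within $3\varepsilon'$ of $g$. ∎

## C Proofs of the learning results

*Proof of Corollary 5.1.* For fixed $\theta$, the likelihood of the sample has expectation $(1-\operatorname{err}(\theta))^m\le e^{-m\operatorname{err}(\theta)}$. Integrating over $\gamma$ gives
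$$\mathbb E_{\text{sample}}\ \mathbb E_{\theta\sim\Pi_m}\big[Z_m\,e^{m\operatorname{err}(\theta)}\big]\le1.$$
By Markov's inequality, $m\operatorname{err}(\theta)\le-\log Z_m+\log(1/\delta)$ with probability at least $1-\delta$.

On $G_{a,\tau}$, the cross-entropy of an example is at most $e^{-\lambda/2}$ if $U(a,x_\tau)=y$. Otherwise it is at most $\log(1+e^{2\lambda})\le3\lambda$. Hence, for every sample,
$$-\log Z_m\le-\log\gamma(G_{a,\tau})+me^{-\lambda/2}+3\lambda m\hat\varepsilon.$$
Theorem 3.1 completes the proof. ∎

*Proof of Theorem 5.2.* Theorem 4.1 gives $1\Rightarrow2$, and part 3 of Corollary 3.2 gives $2\Rightarrow1$.

For $2\Rightarrow3$, apply Corollary 5.1 to the approximating circuit. Take $m$ to be a sufficiently high power of $\log T$, let $\delta=1/\log T$, and let $\lambda\to\infty$ slowly enough that $\lambda\,\mathbb E\hat\varepsilon\to0$.

For $3\Rightarrow2$, put $N=m+\log T$. With prior probability $N^{-O(1)}$, the entries of $P$ are bounded by $N$ and the shared weights by $N^{-C_0}/10$. Then $\|f_\theta\|_\infty\le1/10$ by Lemma A.1. So $Z_m\ge e^{-m}N^{-O(1)}$ for every sample, and
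$$\Pi_m(\|\theta\|_\infty>N)\le O(T)e^{-\Omega(N^2)}/Z_m=o(1).$$
Thus some $\theta$ has both $\|\theta\|_\infty\le N$ and $\operatorname{err}(\theta)=o(1)$. Since $\Pr[g_Tf_\theta<1]\le(1+e)\operatorname{err}(\theta)$, Lemma B.1 supplies the circuit. ∎

*Proof of Theorem 5.3.* The optimal learner is the Bayes predictor for the uniform placement. Its marginal likelihood is
$$Z_m^*=\mathbb E_\sigma\prod_{i\le m}\nu(y^{(i)}\mid x^{(i)}_\sigma),$$
where $\sigma$ is a uniform placement. By the chain rule,
$$\sum_{j<m}\rho_j=\mathbb E[-\log Z_m],\qquad\sum_{j<m}\rho_j^*=\mathbb E[-\log Z_m^*]. \tag{5}$$

**Comparison with the optimal learner.** Take $N=\lceil2\log T\rceil$ and $\lambda=\log N$. Clip the log-odds of $\nu$ to $[-\lambda,\lambda]$, divide by $\lambda$, and store the results to precision $1/N$ in a table $a$. This takes $O(2^s\log N)$ bits.

On $G_{a,\sigma}$, the output is within $5\lambda/N$ of the clipped log-odds. Therefore
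$$\pi_\theta(y\mid x)\ge\nu(y\mid x_\sigma)\exp(-e^{-\lambda}-5\lambda/N).$$
Sum over the disjoint sets $G_{a,\sigma}$. For $m=O(\log T)$, this gives $Z_m\ge e^{-O(\sqrt N\log N)}Z_m^*$ on every sample. The first claim follows from (5).

**Upper bound on the optimal cumulative loss.** Let $X$ and $Y$ denote all inputs and all labels in the sample. For each $S\subseteq[s]$,
$$\mathbb E[-\log Z_m^*]=H(Y\mid X)\le H(\tau_S)+H(Y\mid X,\tau_S)\le|S|\log T+mH_S.$$

**Lower bound.** Fix the true placement $\tau$, and let $\nu_S$ be the law of $y$ given $x_{\tau_S}$. Put
$$\Lambda_S=-\sum_{i\le m}\log\nu_S(y^{(i)}\mid x^{(i)}_{\tau_S}).$$
This sum has mean $mH_S$ and variance $O(m)$.

For a placement $\sigma$, let $S(\sigma)$ be the set of $j$ such that $\tau_j$ occurs in $\sigma$. At most a fraction $(s/T)^{|S|}$ of placements have $S(\sigma)=S$. For such a placement, independence of the input bits implies that $y$ given $x_\sigma$ has law $\nu_S$. So the ratio $\nu(y\mid x_\sigma)/\nu_S(y\mid x_{\tau_S})$ has expectation at most one. Grouping placements by $S(\sigma)$, we can write
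$$Z_m^*=\sum_ST^{-|S|}e^{-\Lambda_S}W_S,\qquad W_S\ge0,\quad\mathbb EW_S\le s^{|S|}.$$
By Jensen's inequality and the variance bound,
$$\mathbb E[-\log Z_m^*]\ge\mathbb E\min_S\big(|S|\log T+\Lambda_S\big)-\log\sum_S\mathbb EW_S\ge\min_S\big(|S|\log T+mH_S\big)-O(1+\sqrt m).$$

**Differentiation.** The two bounds show that, for every $\alpha>0$,
$$\frac1{\log T}\sum_{j<\alpha\log T}\rho_j^*\to\Phi(\alpha).$$
The sequence $\rho_j^*$ is nonincreasing, since a learner may discard an example. So $\rho^*_{\lfloor\alpha\log T\rfloor}$ lies between its averages over the preceding and the following $\lfloor h\log T\rfloor$ sample sizes, for any $0<h<\alpha$. These averages converge to the left and right difference quotients of $\Phi$. Letting $h\to0$ proves the second claim. ∎
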